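\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sy}{\mathcal{S}}
\begin{document}

\title{Overflow-free control of linearized diffusive open channel flow\\ in two and four travel times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}

We study the linearized diffusive wave (Hayami) model of a channel with an upstream gate and a downstream weir. The coefficients may vary along the channel, subject only to positivity and integrability conditions. Let $\tau$ be the mean travel time, that is, the volume stored per unit of steady discharge. We prove that any water surface lying between the steady profiles of the discharge deviations $\pm M$ can be brought exactly to the nominal surface at time $2\tau$. The inflow deviation is at most $M/4$, and the surface never leaves that band. If only the outflow is measured, a linear time-invariant feedback with finite memory does the same at time $4\tau$, with inflow deviation at most $M$ and without amplifying sensor noise. The factor $2$ is the smallest for which the inflow can be bounded uniformly over all channels. The factor $4$ is the smallest for which the noise gain of a linear time-invariant feedback can be so bounded.

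\section{Introduction}

An irrigation canal should deliver the requested flow on time and should not spill while doing so. These demands compete, since a diffusive system can be settled very quickly only by very large inputs. In this paper we ask how much time is needed to meet both, and how this time depends on the channel. \\

For the uniform Hayami model, Rabbani et al.\ \cite{Rabbani} compute an inflow that produces a prescribed outflow from a matching initial state. Huo and Malek \cite{HM} propose a backstepping feedback to remove an initial mismatch. Their law uses the whole flow profile and converges exponentially. They end by asking for a proof that the channel does not overflow. \\

Without constraints, one-dimensional parabolic equations can be driven to zero in any time, even for rough coefficients \cite{MRR}. For regular coefficients, time-varying backstepping feedback of the full state does this too \cite{CN}. Under constraints there is a positive minimal time, and steady states can still be joined if the time is long enough \cite{LTZ,PZ}. The dependence of the control size on the coefficients has been studied in the limit of vanishing diffusion, starting with Coron and Guerrero \cite{CG}. Laurent and L\'eautaud \cite{LL} give bounds for variable speed. The closest result to ours is due to Koike and Laheurte \cite{KL}. For the constant-coefficient transport--diffusion equation controlled at the inflow end, they show that the threshold for a bounded cost in this limit is twice the transport time. \\

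We show that twice the travel time is enough for \emph{every} linearized diffusive channel, with no limit taken, and that the inflow needed at that time is small enough to exclude overflow. The time is computed from steady states alone. We then solve the tracking problem of \cite{HM} in four travel times, exactly and without overflow, using only a gauge at the weir. Both factors are optimal already within the constant-coefficient model of \cite{HM}. The lower bound $2$ is the counterpart of that in \cite{KL}, where the boundary conditions and norms are different. \\

The control is an average of impulsive controls, weighted by a determinant. Averages of this kind with squared determinants are classical in least squares \cite{BT}. We use the first power, as in the integrals of de Bruijn \cite{dB}. The resulting Hankel equation is of the type found in random matrix theory by Ferrari and Spohn \cite{FS}. Transforms of Blaschke products were used to study exponential sums by Newman \cite{Newman}, and the feedback has the internal model structure of \cite{GM}. \\

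We first describe the plant, map it to a standard form, and state the results. Next we design the controllers for a finite chain of pools, with bounds that do not depend on the chain. The stability section passes to general channels and proves the lower bounds. We finish with two examples.

\section{Problem formulation}

\subsection{The physical model}

Dropping inertia from the Saint-Venant equations and linearizing about a steady flow gives, for $0<x<L$,
\begin{align}
B(x)z_t+q_x&=0, & q&=B(x)\big(C(x)z-D(x)z_x\big), \label{eq:plant}\\
q(0,t)&=U(t), & y(t)&:=q(L,t)=b\,z(L,t). \label{eq:bc}
\end{align}
Here $z$ and $q$ are the deviations of level and discharge, $U$ is the inflow and $y$ is the outflow. The coefficients are the surface width $B$, the celerity $C$, the diffusivity $D$ and the weir constant $b$. We assume only that
\begin{equation}\label{eq:assump}
B,D>0\ \text{a.e.},\qquad b>0,\qquad B,\ \frac1{BD},\ \frac CD\in L^1(0,L).
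\end{equation}
We say that the channel is \emph{at rest} when $z=0$. \\

With constant coefficients we recover the equations $q_t=Dq_{xx}-Cq_x$, $Bz_t+q_x=0$ of \cite{HM}. Conversely, those two equations conserve $q-B(Cz-Dz_x)$ at each point. The second relation in \eqref{eq:plant} is therefore necessary for $(q,z)$ to reach zero. \\

Let $\bar z>0$ be the steady level for $q\equiv1$. Define the \emph{travel time} and the norm
\begin{equation}\label{eq:tau}
\tau=\int_0^LB\bar z\,dx,\qquad \|z\|=\operatorname*{ess\,sup}_x\frac{|z(x)|}{\bar z(x)} .
\end{equation}
Thus $\|z\|\le M$ says that the surface lies between the steady profiles of the discharge deviations $\pm M$. If the banks contain the upper profile, keeping $\|z\|\le M$ prevents overflow.

\subsection{The string form}

We remove the convection and flip the coordinate by setting
\[
\Theta(x)=\int_0^x\frac CD,\qquad p=e^{-\Theta}z,\qquad
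\xi(x)=\frac{e^{-\Theta(L)}}b+\int_x^L\frac{e^{-\Theta}}{BD},\qquad \ell=\xi(0).
\]
Let $m$ be the image of the measure $Be^{\Theta}dx$ under $\xi$. Then $q=p_\xi$, the weir condition is $p=\xi q$, and mass conservation is $q=U-\int_{(\xi,\ell]}p_t\,dm$. Integrating in $\xi$,
\begin{equation}\label{eq:string}
p+\G p_t=U\xi,\qquad y=U-\frac d{dt}\int p\,dm,\qquad
\G g(\xi)=\int\min(\xi,\xi')g(\xi')\,dm(\xi').
\end{equation}
Moreover $z/\bar z=p/\xi$ and $\tau=\int\xi\,dm$. This is the diffusion equation of a Krein string \cite{KK}. From now on a \emph{channel} is the system \eqref{eq:string} for any nonzero finite positive measure $m$ on a bounded interval $(0,\ell]$, and $\|z\|$ means $\|p/\xi\|_{L^\infty(m)}$. Atoms of $m$ represent pools. \\

We use the following standard facts, which are checked in the Appendix. The space $L^2(m)$ has an orthonormal basis of eigenfunctions $\varphi_k$ of $\G$. The eigenvalues $a_1>a_2>\dots>0$ are simple, and $\sum a_k=\tau$. With $\lambda_k=1/a_k$, the numbers $c_k=\langle\xi,\varphi_k\rangle$ and $d_k=\lambda_k\int\varphi_k\,dm$ are nonzero. We write
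\begin{equation}\label{eq:Phi}
\Phi(s)=\prod_k(1+a_ks),\qquad w=\Big(\sum_ka_k^3\Big)^{1/3}\le\tau .
\end{equation}

For locally bounded $U$ and initial state $p^0\in L^2(m)$, the solution of \eqref{eq:string} is defined by
\begin{equation}\label{eq:modes}
\langle p(t),\varphi_k\rangle=e^{-\lambda_kt}\langle p^0,\varphi_k\rangle+c_k\lambda_k\int_0^te^{-\lambda_ku}U(t-u)\,du .
\end{equation}
It is continuous in $L^2(m)$ because $\sum c_k^2<\infty$. The outflow is $y=y_f+\Sy U$, where $y_f$ is the outflow for $U=0$ and $\Sy U$ is the outflow from rest. Lemma \ref{lem:limit} will show that these are locally bounded functions when the initial level has finite norm. All signals are extended by zero to $t<0$, and a hat denotes the Laplace transform.

\subsection{Main results}

\begin{theorem}[Known initial state]\label{thm:open}
For every channel and every initial level with $\|z^0\|\le M$, there is an inflow with $|U|\le M/4$ such that
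\[
\|z(t)\|\le M\quad(t\ge0),\qquad z(t)=0\quad(t\ge2\tau).
\]
For any $T\ge2\tau$, the same holds with $T$ in place of $2\tau$ and with $|U|\le\frac M3e^{-(T-2\tau)/(2w)}$.
\end{theorem}

\begin{theorem}[Feedback from the weir]\label{thm:fb}
For every channel there are kernels $\kappa,\mu$, supported in $[0,4\tau]$ and bounded in modulus by $1/(4\tau)$, with the following property. Let $\|z^0\|\le M$ and let $\eta$ be a sensor error with $|\eta|\le\delta$. Under the law
\begin{equation}\label{eq:law}
U(t)=\int_0^{4\tau}\Big[\mu(u)\,U(t-u)-\kappa(u)\,(y+\eta)(t-u)\Big]du ,
\end{equation}
started with empty memory, the closed loop has a unique solution, and
\[
|U(t)|\le M+\delta,\quad \|z(t)\|\le M+\delta\quad(t\ge0),\qquad \|z(t)\|\le\delta\quad(t\ge4\tau).
\]
\end{theorem}

By linearity, \eqref{eq:law} may be applied to the differences $U-U^r$ and $y-y^r$ from any reference solution $(z^r,U^r,y^r)$, such as those of \cite{Rabbani}. Without noise, $\|z-z^r\|$ never exceeds its initial value, and $y=y^r$ from time $4\tau$ on. \\

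To state the converse, note that the gauge reads $y_f+\eta+\Sy U$. A well-posed linear time-invariant controller therefore produces an inflow that is a causal convolution of $y_f+\eta$. Accordingly, by a \emph{linear time-invariant feedback of noise gain at most $K$} we mean a law whose closed loop satisfies $U=-\kappa*(y_f+\eta)$, where $\kappa$ is a signed measure on $[0,\infty)$ of total variation at most $K$. We will see that \eqref{eq:law} has noise gain at most $1$.

\begin{theorem}[Optimality]\label{thm:sharp}
Let $K>0$.
\begin{enumerate}
\item[(a)] In any channel, if an inflow with $|U|\le K$ brings $z^0=\bar z$ to rest at time $T$, then
\[
T\ge2\tau-\tfrac92(1+K)^2w .
\]
For each $c<2$ there is a channel with constant coefficients in which this is impossible for $T\le c\tau$.
\item[(b)] For each $c<4$ there is a channel with constant coefficients in which no linear time-invariant feedback of noise gain at most $K$ achieves $z(t)=0$ for all $t\ge c\tau$ and all $\|z^0\|\le1$, even when $\eta=0$.
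\end{enumerate}
\end{theorem}

In particular, in every channel the least time needed to settle all states $\|z^0\|\le M$ with $|U|\le M$ lies between $2\tau-18w$ and $2\tau$.

\section{Controller design}

In Sections \ref{sec:avg} and \ref{sec:est}, $a_1,\dots,a_n$ is any finite list of positive numbers, with repetitions allowed. We put $\lambda_k=1/a_k$ and $\tau=\sum a_k$, define $\Phi$ and $w$ by \eqref{eq:Phi}, and fix $T\ge2\tau$. \\

Let $E$ be the space of real solutions of $\Phi(\partial)g=0$, where $\partial=d/dt$. It has dimension $n$ and is invariant under differentiation and translation. By Rolle's theorem, a nonzero element of $E$ has at most $n-1$ real zeros, counted with multiplicity.

\subsection{Averaged interpolation}\label{sec:avg}

Call $g\in E$ \emph{saturated} if it has $n-1$ distinct zeros in $(-\infty,T]$ and is positive on $(T,\infty)$.

\begin{lemma}\label{lem:rolle}
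If $g$ is saturated, $I\subset\{1,\dots,n\}$ and $\nu_k\ge\lambda_k$ for $k\in I$, then $\prod_{k\in I}(\partial+\nu_k)g\ge0$ on $[T,\infty)$.
\end{lemma}

\begin{proof}
Writing $\partial+\nu_k=(\partial+\lambda_k)+(\nu_k-\lambda_k)$ and expanding, we may assume $\nu_k=\lambda_k$. The case $n=1$ is clear. For $n\ge2$, the function $g_1=(\partial+\lambda_k)g=e^{-\lambda_kt}(e^{\lambda_kt}g)'$ lies in the space of the list with $a_k$ removed. The last zero $t_*$ of $g$ is simple, so $g_1(t_*)=g'(t_*)>0$. By Rolle's theorem $g_1$ has $n-2$ zeros to the left of $t_*$, and it can have no others. Thus $g_1$ is saturated for the shorter list, and induction applies.
\end{proof}

Let $e=(e_1,\dots,e_n)^{\top}$ be an orthonormal basis of $E$ in $L^2(0,\infty)$, and let
\[
W(t_1,\dots,t_n)=\det\big(e(t_1),\dots,e(t_n)\big).
\]
This determinant does not vanish for $t_1<\dots<t_n$, and we choose the sign of $e_1$ to make it positive there. Put
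\[
\Delta_j=\{\mathbf t:0<t_1<\dots<t_j<T\},\qquad
\sigma_{\mathbf t}(t)=\prod_{i}\operatorname{sign}(t-t_i),\qquad Z=\int_{\Delta_n}W,
\]
where $\Delta_0$ is a point of mass one. For $\mathbf t\in\Delta_{n-1}$, the function $W_{\mathbf t}=W(\mathbf t,\cdot)\in E$ is saturated. Given a linear functional $\Lambda$ on $E$, define
\begin{equation}\label{eq:v}
v_\Lambda(t)=\frac1Z\int_{\Delta_{n-1}}\sigma_{\mathbf t}(t)\,\Lambda(W_{\mathbf t})\,d\mathbf t,
\qquad
f=\frac1Z\int_{\Delta_{n-1}}W_{\mathbf t}\,d\mathbf t\in E .
\end{equation}
Both controllers will be of the form $v_\Lambda$, and $f$ will bound their size.

\begin{lemma}\label{lem:avg}
For all $g\in E$,
\begin{align}
\int_0^Tv_\Lambda\,g&=\Lambda(g),\label{eq:rep}\\
2\int_0^Tfg&=g(T)-(-1)^ng(0).\label{eq:fid}
\end{align}
\end{lemma}

\begin{proof}
Let $\mathbf t^j$ denote $\mathbf t$ with $t_j$ deleted. For $\mathbf t\in\Delta_n$, interpolation at the nodes $t_j$ gives
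\begin{equation}\label{eq:lagr}
W(\mathbf t)\,g=\sum_{j=1}^n(-1)^{n-j}g(t_j)\,W_{\mathbf t^j}.
\end{equation}
Here $(-1)^{n-j}=\sigma_{\mathbf t^j}(t_j)$. As $j$ and $\mathbf t$ vary, the pairs $(\mathbf t^j,t_j)$ cover $\Delta_{n-1}\times(0,T)$ exactly once, up to a null set. Applying $\Lambda$ to \eqref{eq:lagr} and integrating over $\Delta_n$ gives \eqref{eq:rep}.

Next apply \eqref{eq:lagr} to $g'$ and evaluate at a further point $t_{n+1}$. This gives $\sum_{j=1}^{n+1}(-1)^{n+1-j}g'(t_j)W(\mathbf t^j)=0$ on $\Delta_{n+1}$. Integrating as before,
\[
0=\int_{\Delta_n}W(\mathbf t)\int_0^T\sigma_{\mathbf t}\,g'\,dt\,d\mathbf t
=\int_{\Delta_n}W(\mathbf t)\Big[g(T)-(-1)^ng(0)-2\sum_{j=1}^n(-1)^{n-j}g(t_j)\Big]d\mathbf t .
\]
Since $(-1)^{n-j}W(\mathbf t)=W_{\mathbf t^j}(t_j)$, the last term contributes $-2Z\int_0^Tfg$. This is \eqref{eq:fid}.
\end{proof}

\subsection{Kernel estimates}\label{sec:est}

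We now estimate $f$ on $[T,\infty)$. Define $h\in E$ by
\[
\hat h(s)=\frac{\Phi(-s)}{\Phi(s)}-(-1)^n .
\]
The quotient vanishes at each $\lambda_k$ to the order of its multiplicity. Testing on the functions $t^je^{-\lambda_kt}$ that span $E$, we find
\begin{equation}\label{eq:hrep}
\int_0^\infty hg=-(-1)^ng(0),\qquad g\in E .
\end{equation}
The next lemma is where the time $2\tau$ enters. Let
\[
\gamma(t)=\min_{0\le r<\min\lambda_k}e^{-tr}\frac{\Phi(r)}{\Phi(-r)}\le1 .
\]

\begin{lemma}\label{lem:h}
The function $-h'$ is saturated, $h\ge0$ on $[T,\infty)$, and $\int_T^\infty h\le\gamma(T)/3$.
\end{lemma}

\begin{proof}
Fix $t>2\tau$ and let $\Gamma(s)=e^{-ts}\Phi(s)/\Phi(-s)$. By Laplace inversion, the three numbers $\int_t^\infty h$, $h(t)$ and $-h'(t)$ are
\[
I_j=-\sum\operatorname{Res}\,s^{j-1}\Gamma(s),\qquad j=0,1,2,
\]
where the sum is over the poles $\lambda_k$. We compute them on the path of steepest descent.

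In the upper half-plane, $\log\Gamma(s)=-ts+\sum_k\int_{-a_k}^{a_k}s(1-us)^{-1}du$. Hence
\[
\operatorname{Im}\log\Gamma(re^{i\theta})=r\sin\theta\,\big(J(r,\theta)-t\big),\qquad
J(r,\theta)=\sum_k\int_0^{a_k}\frac{2(1+u^2r^2)\,du}{(1+u^2r^2)^2-4u^2r^2\cos^2\theta}.
\]
We have $J_\theta<0$ for $0<\theta<\pi/2$. At $\theta=\pi/3$ the denominator is $1+u^2r^2+u^4r^4$, so
\[
J(r,\pi/3)<2\tau<t .
\]
At $\theta=0$ we have $J=\sum2a_k/(1-a_k^2r^2)$ for $r<\min\lambda_k$, and $J=\infty$ otherwise. Thus $J(r_0,0)=t$ for a unique $r_0\in(0,\min\lambda_k)$. This point is the nondegenerate minimum of $\Gamma$ on that interval, so $\Gamma(r_0)=\gamma(t)$.

For each $r>r_0$ there is a unique $\theta(r)\in(0,\pi/3)$ with $J=t$. It is smooth in $r$ and tends to $0$ as $r\downarrow r_0$. On the curve $\mathcal C=\{re^{i\theta(r)}\}$ the function $\Gamma$ is positive, and $\Gamma'\ne0$ because $J_\theta\neq0$. Also $\Gamma$ decays exponentially at infinity in the sector $|\theta|\le\pi/3$. Therefore $\Gamma$ decreases strictly from $\gamma(t)$ to $0$ along $\mathcal C$.

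The curve $\mathcal C$ and its conjugate separate the poles $\lambda_k$ from the origin. The residue theorem gives $I_j=\frac1\pi\operatorname{Im}\int_{\mathcal C}s^{j-1}\Gamma\,ds$. Since $\Gamma$ is real on $\mathcal C$, integration by parts yields
\[
I_0=\frac1\pi\int_{\mathcal C}\theta\,(-d\Gamma)\le\frac{\gamma(t)}3,\qquad
I_j=\frac1{\pi j}\int_{\mathcal C}r^j\sin(j\theta)\,(-d\Gamma)>0\quad(j=1,2).
\]
This proves the last two claims when $T>2\tau$. The case $T=2\tau$, where $\gamma=1$, follows by continuity.

It remains to count zeros. Suppose that $h$ has only $j\le n-2$ sign changes in $(0,\infty)$. The space of the list $a_1,\dots,a_{j+2}$ contains a nonzero $g$ vanishing at these points and at $0$. These zeros are simple and $g$ has no others. Then $hg$ has constant sign on $(0,\infty)$, contrary to \eqref{eq:hrep}. So $h$ has $n-1$ positive zeros. Since $h(\infty)=0$, Rolle's theorem gives $n-1$ zeros of $h'$. They lie in $(0,2\tau]$, because $-h'>0$ beyond $2\tau$.
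\end{proof}

\begin{lemma}\label{lem:f}
We have $\int_T^\infty f\le\gamma(T)/4$. For $0\le k\le n$, the function $f_k=\prod_{j\le k}(1+a_j\partial)f$ is nonnegative and nonincreasing on $[T,\infty)$.
\end{lemma}

\begin{proof}
Nonnegativity follows from \eqref{eq:v} and Lemma \ref{lem:rolle}.

Let $R(t,t')=e(t)^\top e(t')$ be the reproducing kernel of $E$. By \eqref{eq:hrep}, $R(\cdot,0)=\pm h$. Write $e'=Ne$ with a constant matrix $N$. Then $N+N^\top=\int_0^\infty(ee^\top)'=-e(0)e(0)^\top$. Hence $(\partial_t+\partial_{t'})R=-h(t)h(t')$, and
\begin{equation}\label{eq:R}
R(t,t')=\int_0^\infty h(t+u)h(t'+u)\,du .
\end{equation}
Taking $g=R(t,\cdot)$ in \eqref{eq:fid} and \eqref{eq:hrep} gives
\begin{equation}\label{eq:fR}
2f(t)-2\int_T^\infty R(t,t')f(t')\,dt'=R(t,T)+h(t).
\end{equation}
On $(0,\infty)$ put $F=f(T+\cdot)$ and $h_T=h(T+\cdot)$, and define $Hg(t)=\int_0^\infty h_T(t+u)g(u)\,du$. By \eqref{eq:R}, equation \eqref{eq:fR} for $t\ge T$ reads
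\[
2(I-H^2)F=(I+H)h_T .
\]
By Lemma \ref{lem:h}, $H$ has norm at most $1/3$ on $L^1(0,\infty)$. We may therefore cancel $I+H$ and obtain
\begin{equation}\label{eq:hankel}
F=\tfrac12h_T+HF .
\end{equation}
Thus $\|F\|_{L^1}\le\gamma(T)/6+\|F\|_{L^1}/3$, which is the first claim.

Since $F\ge0$, equation \eqref{eq:hankel} expresses $f$ on $[T,\infty)$ as a superposition of the functions $h(\cdot+u)$, $u\ge0$, with nonnegative weights. Lemma \ref{lem:rolle}, applied to $-h'$, now gives $f_k'\le0$.
\end{proof}

As a by-product, \eqref{eq:rep} with $\Lambda(g)=g(t)$ gives $|g(t)|\le f(t)\int_0^T|g|$ for $t\ge T$. So every real exponential sum $g=\sum_{k=1}^n\alpha_ke^{-\lambda_kt}$ with $\lambda_k>0$ satisfies
\[
\int_{2\tau}^\infty|g|\le\frac14\int_0^{2\tau}|g|,\qquad\tau=\sum_{k=1}^n\frac1{\lambda_k}.
\]

\subsection{Control laws for a chain of pools}\label{sec:chain}

Let $m$ consist of masses $m_1,\dots,m_n$ at $\xi_1>\dots>\xi_n>0$. With $p_{n+1}=\xi_{n+1}=0$, the system \eqref{eq:string} becomes
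\begin{equation}\label{eq:chain}
m_k\dot p_k=q_{k-1}-q_k,\qquad q_k=\frac{p_k-p_{k+1}}{\xi_k-\xi_{k+1}}\quad(1\le k\le n),\qquad q_0=U,\qquad y=q_n .
\end{equation}
The system matrix has nonnegative off-diagonal entries, so nonnegative data and inputs give nonnegative solutions. Applying this to $M\xi\pm p$,
\begin{equation}\label{eq:max}
\|z^0\|\le M,\quad|U|\le M\qquad\Longrightarrow\qquad\|z(t)\|\le M,\quad|y|\le M .
\end{equation}

Solving \eqref{eq:chain} from the weir upstream expresses each $p_k$ through derivatives of $y$. It also gives $U=P(\partial)y$ for a polynomial $P$ of degree $n$ with $P(0)=1$. The free modes show that $P(-\lambda_k)=0$ for each $k$. Hence
\begin{equation}\label{eq:flat}
\Phi(\partial)y=U .
\end{equation}
This is the classical passage time formula for birth and death chains \cite{Keilson}.

\begin{lemma}\label{lem:open}
In a chain of pools, any state with $\|z^0\|\le M$ can be brought to rest at any time $T\ge2\tau$ with $|U|\le M\gamma(T)/4$.
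\end{lemma}

\begin{proof}
Let $\phi$ be any solution of \eqref{eq:chain} with zero input. Thus $\dot\phi=-A\phi$, where $A=\G^{-1}$ is tridiagonal, is self-adjoint in $L^2(m)$, and has negative entries next to the diagonal. Differentiating $\langle p(t),\phi(T-t)\rangle$ gives
\begin{equation}\label{eq:dual}
\langle p(T),\phi(0)\rangle=\langle p^0,\phi(T)\rangle+\int_0^TU(T-t)\phi_1(t)\,dt .
\end{equation}
Let $A^{(k)}$ be the leading $k\times k$ block of $A$. The three-term recurrence shows that $\phi_{k+1}$ is a positive multiple of $\det(\partial+A^{(k)})\phi_1$. In particular $\phi\mapsto\phi_1$ is injective, and so it is a bijection onto $E$. We define $\Lambda(\phi_1)=\langle p^0,\phi(T)\rangle$ and choose
\begin{equation}\label{eq:U}
U(t)=-v_\Lambda(T-t),\qquad0<t<T .
\end{equation}
By \eqref{eq:rep} and \eqref{eq:dual}, $p(T)=0$.

By Cauchy interlacing, the $j$th smallest eigenvalue of $A^{(k)}$ is at least $\lambda_j$. If $\phi_1$ is saturated, Lemma \ref{lem:rolle} therefore shows that all components of $\phi(T)$ are nonnegative. In that case
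\[
|\Lambda(\phi_1)|\le M\langle\xi,\phi(T)\rangle=M\big(\G\phi(T)\big)_1=M\int_T^\infty\phi_1 .
\]
We use this for $\phi_1=W_{\mathbf t}$ in \eqref{eq:v} and get $|v_\Lambda|\le M\int_T^\infty f$. Lemma \ref{lem:f} completes the proof.
\end{proof}

For the feedback we apply the same construction with every time constant listed twice.

\begin{lemma}\label{lem:fb}
For a chain of pools there is a kernel $\kappa$, supported in $[0,4\tau]$, with $|\kappa|\le1/(4\tau)$ and the following properties. The function $\Sy\kappa$ vanishes for $t\ge4\tau$. For every initial state, the input $U=-\kappa*y_f$ gives $p(t)=0$ for $t\ge4\tau$.
\end{lemma}

\begin{proof}
Take the list $a_1,\dots,a_n,a_1,\dots,a_n$. Its sum is $2\tau$ and its space is $E_2=\ker\Phi(\partial)^2$, so $T=4\tau$ is admissible. Let $\Lambda(g)=\Phi(\partial)g(T)$ on $E_2$, and set
\begin{equation}\label{eq:kappa}
\kappa(t)=v_\Lambda(T-t),\qquad0<t<T .
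\end{equation}
By Lemma \ref{lem:rolle}, $\Lambda(W_{\mathbf t})\ge0$. Hence $|\kappa|\le\Lambda(f)=f_n(T)$, where $f$ and $f_k$ now belong to the doubled list.

By Lemma \ref{lem:f}, $f_k=f_{k-1}+a_kf_{k-1}'\le f_{k-1}$ on $[T,\infty)$. Thus for $1\le k\le n$,
\[
a_kf_n(T)\le a_kf_{k-1}(T)=\int_T^\infty f_{k-1}-\int_T^\infty f_k .
\]
Summing over $k$ gives $\tau f_n(T)\le\int_T^\infty f\le1/4$. This is the bound on $\kappa$.

By \eqref{eq:rep} and translation invariance,
\begin{equation}\label{eq:inv}
(\kappa*g)(t)=\Phi(\partial)g(t),\qquad g\in E_2,\quad t\ge T .
\end{equation}
The operator $\Sy$ is convolution with an element of $\ker\Phi(\partial)$, so \eqref{eq:inv} gives $\Sy\kappa=0$ for $t\ge T$.

Finally let $g=\Sy y_f$. By \eqref{eq:flat}, $\Phi(\partial)g=y_f$ and $\Phi(\partial)y_f=0$ for $t>0$, so $g\in E_2$. For $U=-\kappa*y_f$ the outflow is $y=y_f-\kappa*g$, which vanishes for $t\ge T$ by \eqref{eq:inv}. Each $p_k$ is a combination of derivatives of $y$, so it vanishes too.
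\end{proof}

\section{Stability analysis}

\subsection{Settling without overflow}

The bounds above do not depend on the number of pools, so they pass to the limit. Given a channel $m$, let $\pi_j(\xi)$ be $\xi$ rounded up to a multiple of $\ell/j$. The image of $m$ under $\pi_j$ is a chain of pools. We denote its data by $\tau_j$ and $w_j$, and regard its states as step functions in $L^2(m)$. As its initial state we take the $m$-averages of $p^0$ over the level sets of $\pi_j$. If $|p^0|\le M\xi$, these averages are bounded by $M\pi_j$, so the chain starts with norm at most $M$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:limit}
We have $\tau_j\ge\tau$, $\tau_j\to\tau$ and $w_j\to w$. Let $\|z^0\|<\infty$, and let $U_j\to U$ weak-$*$ in $L^\infty(0,\infty)$. Then the states and outflows of the chains converge to those of the channel, weak-$*$ in $L^\infty(dm\,dt)$ and $L^\infty(0,\infty)$ respectively. Moreover, every channel satisfies \eqref{eq:max} and $\widehat{\Sy U}=\hat U/\Phi$.
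\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:open}]
For $0\le u\le1/2$ we have $\log\frac{1+u}{1-u}\le2u+u^3$. Since $a_k\le w$, choosing $r=1/(2w)$ shows that for any finite list
\[
\frac{\gamma(T)}4\le\frac{e^{1/8}}4\,e^{-(T-2\tau)/(2w)}\le\frac13e^{-(T-2\tau)/(2w)} .
\]
Apply Lemma \ref{lem:open} to the $j$th chain at time $T_j=T+2(\tau_j-\tau)$, and extend the input $U_j$ by zero. A subsequence converges weak-$*$ to an input with
\[
|U|\le M\min\Big\{\frac14,\ \frac13e^{-(T-2\tau)/(2w)}\Big\}.
\]
The $j$th chain is at rest after $T_j$. By Lemma \ref{lem:limit} and continuity in time, $p(t)=0$ for $t\ge T$. The level bound is \eqref{eq:max}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fb}]
Let $\kappa_j$ be the kernel of Lemma \ref{lem:fb} for the $j$th chain. Along a subsequence, which does not depend on the initial state, $\kappa_j\to\kappa$ weak-$*$. Put $\mu=\Sy\kappa$. By Lemmas \ref{lem:fb} and \ref{lem:limit}, both kernels are supported in $[0,4\tau]$ and bounded by $1/(4\tau)$. In particular $\|\kappa\|_{L^1}\le1$.

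We have $\kappa*\Sy U=\mu*U$ for bounded $U$, since both sides have transform $\hat\kappa\hat U/\Phi$. By causality this also holds for locally bounded $U$. Hence \eqref{eq:law} is equivalent to
\begin{equation}\label{eq:closed}
U=-\kappa*(y_f+\eta),
\end{equation}
which proves existence and uniqueness. By \eqref{eq:max}, $|y_f|\le M$. Thus $|U|\le M+\delta$, and \eqref{eq:max} gives $\|z(t)\|\le M+\delta$.

Suppose first that $\eta=0$. Let $y_f^j$ be the free outflow of the $j$th chain. The inputs $U_j=-\kappa_j*y_f^j$ are bounded by $M$, and their transforms converge to $-\hat\kappa\hat y_f$ for $s>0$. So $U_j\to U$ weak-$*$. Lemmas \ref{lem:fb} and \ref{lem:limit} give $p(t)=0$ for $t\ge4\tau$.

For general $\eta$, the state after time $4\tau$ is therefore the response from rest to $-\kappa*\eta$. Its norm is at most $\delta$ by \eqref{eq:max}.
\end{proof}

\subsection{Optimality of the settling times}

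We first compute $\Phi$ for constant coefficients. By Lemma \ref{lem:limit}, $\Phi(s)=q(0)$, where $Dq''-Cq'=sq$, $q(L)=1$ and $q'(L)=-Bs/b$. This gives
\begin{equation}\label{eq:hayami}
\Phi(s)=\frac{(\rho_++Bs/b)e^{-\rho_-L}-(\rho_-+Bs/b)e^{-\rho_+L}}{\rho_+-\rho_-},\qquad
\rho_\pm=\frac{C\pm\sqrt{C^2+4Ds}}{2D}.
\end{equation}
Take $B=C=L=1$ and let $D\to0$. If $b$ is fixed, then $\Phi\to e^s$ locally uniformly. If $b=D/a$ with $a>0$ fixed, then $\Phi\to(1+as)e^s$ locally uniformly. Since $\tau=\Phi'(0)$, Hurwitz's theorem gives
\begin{align}
b\text{ fixed}:&\qquad\tau\to1,\quad a_1\to0;\label{eq:fam1}\\
b=D/a:&\qquad\tau\to1+a,\quad a_1\to a,\quad a_2\to0.\label{eq:fam2}
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
Let $\Phi_n$ and $\tau^{(n)}$ be the product \eqref{eq:Phi} and the sum $\sum a_k$ restricted to $k\le n$. For $t\in\mathbb R$ define
\[
g(t)=\frac1{2\pi}\int_{\mathbb R}e^{-i\omega(t-2\tau^{(n)})}\chi(\omega)\,d\omega,\qquad
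\chi(\omega)=\frac{e^{-2i\tau^{(n)}\omega}\,\Phi_n(i\omega)}{\Phi_n(-i\omega)(1+iw\omega)^3}.
\]
Then $\int_{\mathbb R}g=1$. By the residue theorem, $g$ is a combination of $e^{-\lambda_1t},\dots,e^{-\lambda_nt}$ for $t>0$. Since $p^0=\xi$ and $c_k\ne0$, equation \eqref{eq:modes} gives $\int_T^\infty g=-\int_0^TU(T-t)g(t)\,dt$. Therefore
\begin{equation}\label{eq:low}
1\le(1+K)\int_{-\infty}^T|g| .
\end{equation}
The function $(1+iw\omega)^3\chi$ has modulus one and phase $2\sum_{k\le n}(\arctan(a_k\omega)-a_k\omega)$. The derivative of this phase is at most $2w^3\omega^2$ in modulus. It follows that $|\chi'|\le3w(1+w^2\omega^2)^{-1/2}$, and Plancherel's theorem gives
\[
\int_{\mathbb R}(t-2\tau^{(n)})^2|g|^2dt\le\frac{9w}2 .
\]
If $T<2\tau^{(n)}$, the Cauchy--Schwarz inequality in \eqref{eq:low} yields $2\tau^{(n)}-T\le\frac92(1+K)^2w$. Letting $n$ exhaust the spectrum proves the bound. In the family \eqref{eq:fam1} we have $w^3\le a_1^2\tau\to0$, which proves the second claim.
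\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b)]
Choose $a>0$ and $T$ with $\max\{3,c(1+a)\}<T<4$, and use the family \eqref{eq:fam2}. Suppose that, for a sequence $D\to0$, some feedback of noise gain at most $K$ keeps the channel at rest from time $T$ on, for every initial state of finite norm.

Take $p^0=\varphi_k$, so that $y_f=d_ke^{-\lambda_kt}$. Since $p=0$ after time $T$, both $U$ and $y$ vanish there. Hence $d_k\kappa=-(\partial+\lambda_k)U$ is supported in $[0,T]$, and
\[
\hat y=\frac{d_k}{s+\lambda_k}\Big(1-\frac{\hat\kappa}{\Phi}\Big)
\]
is entire. So $\hat\kappa-\Phi$ vanishes to second order at every $-\lambda_k$.

Choose $n=n(D)$ with $\sum_{k>n}a_k\to0$, and put
\[
\Psi(s)=\prod_{k=2}^n(1+a_ks),\qquad
\Omega(s)=\frac{e^{-Ts}\,\Psi(s)^2}{(1-a_1s)^2\,\Psi(-s)^2}.
\]
By \eqref{eq:fam2}, $\Psi(s)\to e^s$. The functions $\hat\kappa(-s)\Omega(s)$ and $\Phi(-s)\Omega(s)$ have the same residues. The first is $O(|s|^{-2})$ in the right half-plane. The second decays exponentially in the sector $|\arg s|\le\pi/4$. Let $V$ be the boundary of this sector, oriented upward. Then
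\begin{equation}\label{eq:two}
\int_{i\mathbb R}\hat\kappa(-s)\Omega(s)\,ds=\int_V\Phi(-s)\Omega(s)\,ds .
\end{equation}

On $i\mathbb R$ we have $|\hat\kappa|\le K$, and $\Omega\to e^{(4-T)s}(1-as)^{-2}$ in $L^1$. The integral of $\hat\kappa(-s)$ against this limit is zero, as we see by closing the contour to the left and using $T<4$. So the left side of \eqref{eq:two} tends to $0$.

On $V$, put $u=a_k\operatorname{Re}s$. Then
\[
|1+a_ks|^2=1+2u+2u^2\le e^{2u},\qquad|1-a_ks|^2=1-2u+2u^2\ge\max\{e^{-2u},\tfrac12\}.
\]
Thus $|\Phi(-s)\Omega(s)|\le\sqrt2\,e^{-(T-3-o(1))\operatorname{Re}s}$ on $V$, with $o(1)$ independent of $s$. By dominated convergence the right side of \eqref{eq:two} tends to
\[
\int_V\frac{e^{-(T-3)s}}{1-as}\,ds=\frac{2\pi i}a\,e^{-(T-3)/a}\ne0 .
\]
This is a contradiction. Since $c\tau<T$ for small $D$, the claim follows.
\end{proof}

\section{Examples}

For a single pool with $\tau=1$ the plant is $\dot y=U-y$. Formulas \eqref{eq:U} and \eqref{eq:kappa} give
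\[
U(t)=-\frac{y(0)}{e^2-1}\quad(0<t<2),\qquad
\kappa(t)=\frac{1+e^{-4}-2e^{t-4}}{\sinh4-4}\quad(0<t<4).
\]
No input of smaller amplitude reaches rest at time $2$. The constant $1/4$ in Theorem \ref{thm:open} therefore cannot be lowered below $1/(e^2-1)\approx0.157$. \\

For constant coefficients, \eqref{eq:tau} gives
\[
\tau=\frac LC+\frac DC\Big(\frac Bb-\frac1C\Big)\big(1-e^{-CL/D}\big).
\]
The values used in \cite{HM} are $b=1$ m$^2$/s, $B=7$ m, $C=20$ m/s, $D=1800$ m$^2$/s and $L=1000$ m. They give $\tau\approx675$ s. That model can thus be settled exactly, with the level kept in its initial band, within $23$ minutes if the initial level is known and within $46$ minutes from the weir gauge alone.

\section{Conclusions}

For linearized diffusive flow, one steady-state quantity gives a time for exact settling without overflow. Two travel times suffice when the state is known, and four suffice for time-invariant feedback from the weir. Neither factor can be lowered for all channels, in the sense of Theorem \ref{thm:sharp}, although an individual channel with $w$ comparable to $\tau$ may be settled faster. The controllers are explicit for chains of pools and are weak limits of these in general. We have not estimated the rate of this convergence. The results do not cover inertia or the nonlinear terms of the Saint-Venant equations.

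\section{Appendix}

\paragraph{Spectral facts.}
We have $\G=\mathcal V^*\mathcal V$, where $\mathcal Vg(u)=\int_{(u,\ell]}g\,dm$ maps $L^2(m)$ injectively into $L^2(0,\ell)$. The squared Hilbert--Schmidt norm of $\mathcal V$ is $\int\xi\,dm$. So $\G$ is positive, injective and of trace $\tau$.

An eigenfunction $\varphi=\lambda\G\varphi$ has a continuous representative with $|\varphi|\le\text{const}\cdot\xi$. With $d=\lambda\int\varphi\,dm$, it satisfies
\[
\varphi(\xi)=\lambda\langle\xi,\varphi\rangle-\lambda\int_{(\xi,\ell]}(\xi'-\xi)\varphi\,dm(\xi')
=d\cdot\xi-\lambda\int_{(0,\xi)}(\xi-\xi')\varphi\,dm(\xi').
\]
Both are Volterra equations. Hence $\varphi=0$ if either $\langle\xi,\varphi\rangle$ or $d$ vanishes. This also shows that the eigenvalues are simple.

\paragraph{Proof of Lemma \ref{lem:limit}.}
Let $\G_j$ be the nonnegative operator on $L^2(m)$ with kernel $\min(\pi_j(\xi),\pi_j(\xi'))$. Its nonzero eigenvalues are the time constants of the $j$th chain. The kernels converge uniformly, so $\G_j\to\G$ in norm and each eigenvalue converges. Also $\tau_j=\int\pi_j\,dm\ge\tau$ and $\tau_j\to\tau$. The eigenvalue sequences are nonnegative and their sums converge, so they converge in $\ell^1$. It follows that $w_j\to w$, and that the products \eqref{eq:Phi} for the chains converge to $\Phi$.

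For $s>0$, equations \eqref{eq:string} and \eqref{eq:modes} give
\[
\hat p=(I+s\G)^{-1}\big(\G p^0+\hat U\xi\big),\qquad\hat y=\hat U-\int(s\hat p-p^0)\,dm .
\]
The same formulas hold for the $j$th chain with $\G_j,U_j,\pi_j$ in place of $\G,U,\xi$. So the transforms of the states and outflows converge for each $s>0$. By \eqref{eq:max} for chains, these states and outflows are uniformly bounded. Uniqueness of the Laplace transform identifies all their weak-$*$ limit points with $p$ and $y$.

Finally take $U_j=U$. The bounds \eqref{eq:max} pass to the limit, and the level bound holds for every $t$ by continuity. For chains, $\widehat{\Sy U}=\hat U/\Phi$ by \eqref{eq:flat}, and this identity passes to the limit too. \qed

\begin{thebibliography}{99}

\bibitem{Rabbani} T. Rabbani, F. Di Meglio, X. Litrico, and A. Bayen, ``Feed-forward control of open channel flow using differential flatness,'' \emph{IEEE Trans. Control Syst. Technol.}, vol. 18, pp. 213--221, 2010.

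\bibitem{HM} M. Huo and S. Malek, ``Backstepping feedback control of open channel flow,'' arXiv:1410.8147, 2014.

\bibitem{MRR} P. Martin, L. Rosier, and P. Rouchon, ``Null controllability of one-dimensional parabolic equations by the flatness approach,'' \emph{SIAM J. Control Optim.}, vol. 54, pp. 198--220, 2016.

\bibitem{CN} J.-M. Coron and H.-M. Nguyen, ``Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach,'' \emph{Arch. Ration. Mech. Anal.}, vol. 225, pp. 993--1023, 2017.

\bibitem{LTZ} J. Loh\'eac, E. Tr\'elat, and E. Zuazua, ``Minimal controllability time for the heat equation under unilateral state or control constraints,'' \emph{Math. Models Methods Appl. Sci.}, vol. 27, pp. 1587--1644, 2017.

\bibitem{PZ} D. Pighin and E. Zuazua, ``Controllability under positivity constraints of semilinear heat equations,'' \emph{Math. Control Relat. Fields}, vol. 8, pp. 935--964, 2018.

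\bibitem{CG} J.-M. Coron and S. Guerrero, ``Singular optimal control: a linear 1-D parabolic--hyperbolic example,'' \emph{Asymptot. Anal.}, vol. 44, pp. 237--257, 2005.

\bibitem{LL} C. Laurent and M. L\'eautaud, ``On uniform controllability of 1D transport equations in the vanishing viscosity limit,'' arXiv:2203.03266, 2022.

\bibitem{KL} K. Koike and V. Laheurte, ``Uniform null-controllability times for the Coron--Guerrero problems are $2$ and $2+2\sqrt2$,'' arXiv:2609.35355, 2026.

\bibitem{BT} A. Ben-Tal and M. Teboulle, ``A geometric property of the least squares solution of linear equations,'' \emph{Linear Algebra Appl.}, vol. 139, pp. 165--170, 1990.

\bibitem{dB} N. G. de Bruijn, ``On some multiple integrals involving determinants,'' \emph{J. Indian Math. Soc.}, vol. 19, pp. 133--151, 1955.

\bibitem{FS} P. L. Ferrari and H. Spohn, ``A determinantal formula for the GOE Tracy--Widom distribution,'' \emph{J. Phys. A}, vol. 38, pp. L557--L561, 2005.

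\bibitem{Newman} D. J. Newman, ``Derivative bounds for M\"untz polynomials,'' \emph{J. Approx. Theory}, vol. 18, pp. 360--362, 1976.

\bibitem{GM} C. E. Garc\'ia and M. Morari, ``Internal model control. 1. A unifying review and some new results,'' \emph{Ind. Eng. Chem. Process Des. Dev.}, vol. 21, pp. 308--323, 1982.

\bibitem{KK} I. S. Kac and M. G. Krein, ``On the spectral functions of the string,'' \emph{Amer. Math. Soc. Transl. (2)}, vol. 103, pp. 19--102, 1974.

\bibitem{Keilson} J. Keilson, \emph{Markov Chain Models: Rarity and Exponentiality}. Springer, 1979.

\end{thebibliography}

\end{document}
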